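# A short proof of stationarity for a Bregman inexact linesearch-based forward–backward algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rebegoldi, Bonettini and Prato proved that the limit points of their Bregman inexact forward–backward algorithm are stationary. The objective is bounded below and is the sum of a continuously differentiable function and a convex function that is continuous on its closed domain. The Bregman kernel is super-coercive and differentiable around that domain, the steplengths lie in a compact subset of $(0,\infty)$, and the subproblem errors tend to zero. We give a short, self-contained proof of this theorem. We fix one comparison point and one trial step at a nonstationary limit point, and deduce by continuity that the objective drops by a fixed amount infinitely often. The proof uses no exact proximal point, no Bregman identity and no strict convexity. It also covers the relative stopping rule used in practice. Two examples show that neither super-coercivity nor the positive lower bound on the steplengths can be omitted.

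## 1. Introduction

We consider the composite problem

$$\min_{x\in\mathbb R^n} f(x)\equiv f_0(x)+f_1(x). \tag{1}$$

Throughout, $f_1:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is proper and convex, its domain is closed, and its restriction to that domain is continuous. The function $f_0:\mathbb R^n\to\mathbb R$ is of class $C^1$ on an open set containing $\operatorname{dom}f_1$, and $\inf f>-\infty$.

A linesearch-based forward–backward method linearizes $f_0$ at the current point, adds a proximity term, and backtracks along the direction leading to a minimizer of the resulting model. Tseng and Yun [7] proved stationarity of the limit points for quadratic proximity terms. Bonettini, Loris, Porta and Prato [1] allowed inexact minimizers and general strongly convex proximity terms. Rebegoldi, Bonettini and Prato [5, Theorem 2] then treated the Bregman distance

$$D_\varphi(y,x)=\varphi(y)-\varphi(x)-\nabla\varphi(x)^T(y-x) \tag{2}$$

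of a super-coercive Legendre function $\varphi$, which need not be strongly convex. A related theorem of Ochs, Fadili and Brox [3, Theorem 22] covers more general models. Among other conditions, it assumes that the iterates and the approximate proximal points are bounded. The proofs in [1, 3, 5] all compare the approximate proximal points with the exact ones, and all rely on a separate proposition stating that the decrease predicted by the model tends to zero.

In this note we prove the theorem of [5] without that comparison or that proposition. The contribution is the shorter argument, and its ingredients have precedents. Excluding a limit point by showing a uniform decrease near it is a classical scheme, developed by Polak [4]. Our inequality (6) is the usual estimate behind the Armijo rule [1, 7], and an affine minorant of $f_1$ is also used in [1]. The first-order agreement between model and objective is used in [3], and by Malitsky and Ochs [2] for conditional gradient methods on compact sets. Yagishita [8], also for conditional gradient methods, bounds the subproblem solutions along a convergent subsequence by super-coercivity of the nonsmooth term.

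## 2. Algorithm and convergence result

We write $\varphi^*(v)=\sup_y\,(v^Ty-\varphi(y))$ for the conjugate of $\varphi$, and $\hat\partial f$, $\partial f$ for the Fréchet and limiting subdifferentials. For $x\in\operatorname{dom}f$, the relation $0\in\hat\partial f(x)$ means that $f(y)\ge f(x)+o(\|y-x\|)$ as $y\to x$. By definition $\hat\partial f(x)\subseteq\partial f(x)$, and $x$ is called stationary if $0\in\partial f(x)$.

**Assumption 1.**

(i) $\varphi:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is convex, and is differentiable on $\operatorname{int}(\operatorname{dom}\varphi)$.

(ii) $\operatorname{dom}f_1\subseteq\operatorname{int}(\operatorname{dom}\varphi)$.

(iii) $\operatorname{dom}\varphi^*=\mathbb R^n$.

In [5] it is also required that $\varphi$ be a Legendre function and that $0\in\operatorname{int}(\operatorname{dom}\varphi)$. We need neither condition.

**Remark 1.** Item (iii) makes $\varphi$ super-coercive, meaning that $\varphi(y)/\|y\|\to\infty$ as $\|y\|\to\infty$. Indeed, for every $R>0$, with $v$ ranging over the finite set $\{-R,R\}^n$,
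$$\varphi(y)\ge\max_v\,\big(v^Ty-\varphi^*(v)\big)\ge R\|y\|-\max_v\varphi^*(v).$$

We quote only two textbook facts.

**Theorem 1** [6, Corollaries 12.1.2 and 25.5.1].

(i) *A proper convex function on $\mathbb R^n$ has an affine minorant.*

(ii) *A differentiable convex function on an open convex subset of $\mathbb R^n$ has a continuous gradient.*

For $\alpha>0$ and $x,y\in\operatorname{dom}f_1$, the model is

$$h_\alpha(y,x)=\nabla f_0(x)^T(y-x)+\frac1\alpha D_\varphi(y,x)+f_1(y)-f_1(x), \tag{3}$$

and $h_\alpha(y,x)=\infty$ for $y\notin\operatorname{dom}f_1$. Since $D_\varphi\ge0$, the model is nonincreasing in $\alpha$. By Theorem 1(ii), for fixed $y\in\operatorname{dom}f_1$ it is continuous in $x\in\operatorname{dom}f_1$.

---

**Algorithm 1** (Rebegoldi, Bonettini and Prato [5])

Fix $x^{(0)}\in\operatorname{dom}f_1$, $0<\alpha_{\min}\le\alpha_{\max}$ and $\beta,\delta\in(0,1)$. For $k=0,1,2,\dots$:

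STEP 1. Select $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$ and a tolerance $\epsilon_k>0$.

STEP 2. Find $\tilde y^{(k)}$ such that

$$\Delta_k:=-h_{\alpha_k}(\tilde y^{(k)},x^{(k)})>0,\qquad -\Delta_k\le h_{\alpha_k}(y,x^{(k)})+\epsilon_k\quad\forall y\in\mathbb R^n, \tag{4}$$

and put $d^{(k)}=\tilde y^{(k)}-x^{(k)}$.

STEP 3. Let $\lambda_k$ be the largest $t\in\{1,\delta,\delta^2,\dots\}$ for which

$$f(x^{(k)}+td^{(k)})\le f(x^{(k)})-\beta t\Delta_k. \tag{5}$$

STEP 4. Put $x^{(k+1)}=x^{(k)}+\lambda_kd^{(k)}$.

---

The second condition in (4) is the inclusion $0\in\partial_{\epsilon_k}h_{\alpha_k}(\tilde y^{(k)},x^{(k)})$ of [5], written out. The algorithm is printed in [5] with $0\le\alpha_{\min}$. This must be read as a strict inequality: the proof there evaluates (3) at a limit of steplengths, and the theorem is false for $\alpha_{\min}=0$ (Example 1).

One inequality describes the linesearch. Put

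$$r_t(x,d)=\frac{f_0(x+td)-f_0(x)}{t}-\nabla f_0(x)^Td,$$

so that $r_t(x,d)\to0$ as $t\downarrow0$ for fixed $x\in\operatorname{dom}f_1$ and $d$. For $t\in(0,1]$, convexity gives $f_1(x^{(k)}+td^{(k)})-f_1(x^{(k)})\le t\,(f_1(\tilde y^{(k)})-f_1(x^{(k)}))$. Since $D_\varphi\ge0$, it follows that

$$f(x^{(k)}+td^{(k)})-f(x^{(k)})\le t\big(r_t(x^{(k)},d^{(k)})-\Delta_k\big). \tag{6}$$

Thus (5) holds whenever $r_t(x^{(k)},d^{(k)})\le(1-\beta)\Delta_k$. In particular, STEP 3 is well defined, the values $f(x^{(k)})$ decrease, and the iterates stay in $\operatorname{dom}f_1$.

The proof in [5] proceeds as follows. It asserts that the exact minimizers of the models converge along a subsequence. It bounds the points $\tilde y^{(k)}$ by using the optimality condition of those minimizers and two applications of the three points identity. It then invokes two propositions of [1], one to obtain $\Delta_k\to0$ along the subsequence and one to deduce stationarity. Of these intermediate statements we keep only the boundedness, which we obtain from the sign of $\Delta_k$ alone.

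**Theorem 2.** *Let $f$ be as in (1), let Assumption 1 hold, and let $\{x^{(k)}\}_{k\in\mathbb N}$ be generated by Algorithm 1 with $\epsilon_k\to0$. Then every limit point $\bar x$ of this sequence satisfies $0\in\hat\partial f(\bar x)\subseteq\partial f(\bar x)$.*

*Proof.* Let $x^{(k)}\to\bar x$ along an infinite set $K\subseteq\mathbb N$. Then $\bar x\in\operatorname{dom}f_1$, since this set is closed. Suppose that $0\notin\hat\partial f(\bar x)$.

*(a) One comparison point.* Since $f_0$ and $\varphi$ are differentiable at $\bar x$,
$$h_{\alpha_{\min}}(y,\bar x)=f(y)-f(\bar x)+o(\|y-\bar x\|)\qquad\text{as }y\to\bar x\text{ in }\operatorname{dom}f_1.$$
If the left side were never negative, we would have $0\in\hat\partial f(\bar x)$. So we can fix $y\in\operatorname{dom}f_1$ and $c>0$ with $h_{\alpha_{\min}}(y,\bar x)<-c$. By (4) and continuity, for all large $k\in K$,

$$-\Delta_k\le h_{\alpha_{\min}}(y,x^{(k)})+\epsilon_k<-c. \tag{7}$$

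*(b) Bounded directions.* Let $\ell$ be an affine minorant of $f_1$. The inequality $\Delta_k>0$ gives
$$\varphi(\tilde y^{(k)})<\varphi(x^{(k)})+\big(\nabla\varphi(x^{(k)})-\alpha_k\nabla f_0(x^{(k)})\big)^T(\tilde y^{(k)}-x^{(k)})+\alpha_k\big(f_1(x^{(k)})-\ell(\tilde y^{(k)})\big).$$
The right side is affine in $\tilde y^{(k)}$. Its coefficients are bounded on $K$, by continuity and $\alpha_k\le\alpha_{\max}$. Hence $\varphi(\tilde y^{(k)})\le C(1+\|\tilde y^{(k)}\|)$ on $K$ for some constant $C$, and $\{\tilde y^{(k)}\}_{k\in K}$ is bounded by Remark 1. After shrinking $K$, we may assume that $d^{(k)}\to\bar d$ along $K$.

*(c) One trial step.* Fix $t\in\{1,\delta,\delta^2,\dots\}$ with $r_t(\bar x,\bar d)<(1-\beta)c$. The point $\bar x+t\bar d$ lies in the closed convex set $\operatorname{dom}f_1$, so $r_t$ is continuous at $(\bar x,\bar d)$. Together with (7), this gives, for all large $k\in K$,
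$$r_t(x^{(k)},d^{(k)})<(1-\beta)c<(1-\beta)\Delta_k.$$
By (6), $t$ passes the test (5) for these $k$. Therefore $\lambda_k\ge t$ and
$$f(x^{(k+1)})\le f(x^{(k)})-\beta tc.$$
The decreasing sequence $\{f(x^{(k)})\}$ thus drops by at least $\beta tc$ infinitely often, which contradicts $\inf f>-\infty$. $\square$

## 3. A practical stopping rule for the approximate point $\tilde y^{(k)}$

In [5, Section 3] the subproblem is solved through its dual. The inner solver stops when $h_{\alpha_k}(\tilde y^{(k)},x^{(k)})\le\eta\Psi_k$, where $\eta\in(0,1]$ is fixed and $\Psi_k$ is the current dual value. By weak duality, this implies

$$-\Delta_k\le\eta\,h_{\alpha_k}(y,x^{(k)})\qquad\forall y\in\mathbb R^n. \tag{8}$$

Such relative criteria are studied in [1] for strongly convex distances. Condition (8) corresponds to the tolerance $\epsilon_k=(1/\eta-1)\Delta_k$, which is not known in advance to tend to zero. The proof above does not need this information.

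**Corollary 1.** *Let $f$ be as in (1) and let Assumption 1 hold. In Algorithm 1, keep the condition $\Delta_k>0$ and replace the second condition in (4) by (8), with $\eta\in(0,1]$ fixed. Then every limit point $\bar x$ of $\{x^{(k)}\}_{k\in\mathbb N}$ satisfies $0\in\hat\partial f(\bar x)$.*

*Proof.* The tolerances enter the proof of Theorem 2 only in (7). In part (a), take $c>0$ with $\eta\,h_{\alpha_{\min}}(y,\bar x)<-c$. Then $-\Delta_k\le\eta\,h_{\alpha_{\min}}(y,x^{(k)})<-c$ for all large $k\in K$. Parts (b) and (c) are unchanged. $\square$

## 4. Two examples on the assumptions

In both examples $n=1$, $f_0(x)=x^2/2$ and $f_1=0$, so $0$ is the only stationary point. We take $\delta=1/2$ and any $\beta\in(0,1)$. The subproblems are solved exactly, so any tolerances $\epsilon_k>0$ are admissible.

**Example 1** (the condition $\alpha_{\min}>0$, used in part (a)). Let $\varphi(x)=x^2/2$, $x^{(0)}=1$ and $\alpha_k=(k+2)^{-2}$. Then $\tilde y^{(k)}=(1-\alpha_k)x^{(k)}$ and $\Delta_k=\alpha_k(x^{(k)})^2/2$. Since $f(\tilde y^{(k)})-f(x^{(k)})=-(2-\alpha_k)\Delta_k$, the unit step is always accepted. Hence $x^{(k)}=(k+2)/(2k+2)$, which converges to the nonstationary point $1/2$.

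**Example 2** (super-coercivity, used in part (b)). Let $\varphi(x)=\sqrt{1+x^2}$. This is a Legendre function with domain $\mathbb R$, but $\operatorname{dom}\varphi^*=[-1,1]$. We show that Algorithm 1 can generate
$$x^{(k)}=(-1)^k\Big(1+\frac1{k+1}\Big),$$
whose limit points $\pm1$ are not stationary. Choose integers $m_k\ge0$ with $10\cdot2^{-m_k}\le f(x^{(k)})-f(x^{(k+1)})$, and set
$$\tilde y^{(k)}=x^{(k)}+2^{m_k}(x^{(k+1)}-x^{(k)}),\qquad \alpha_k=\frac{\varphi'(x^{(k)})-\varphi'(\tilde y^{(k)})}{x^{(k)}}.$$
The points $x^{(k)}$ and $\tilde y^{(k)}$ have opposite signs and $1<|x^{(k)}|\le2$, so $\alpha_k\in[1/\sqrt5,\,2]$. By the choice of $\alpha_k$, the derivative of $h_{\alpha_k}(\cdot,x^{(k)})$ vanishes at $\tilde y^{(k)}$. Thus $\tilde y^{(k)}$ is the exact minimizer, and substitution in (3) gives $\Delta_k=D_\varphi(x^{(k)},\tilde y^{(k)})/\alpha_k>0$. Since
$$D_\varphi(x,y)=\varphi(x)-\frac{1+xy}{\varphi(y)}\le\varphi(x)+|x|,$$
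we have $\Delta_k\le\sqrt5(\sqrt5+2)<10$. So the trial step $2^{-m_k}$, which leads to $x^{(k+1)}$, satisfies (5). Every larger trial step leads to a point $x^{(k)}+s(x^{(k+1)}-x^{(k)})$ with $s\ge2$. Such a point has modulus greater than $|x^{(k)}|$ and is rejected. Hence $\lambda_k=2^{-m_k}$, as required.
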